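# Minimax Dynamic Regret for Online Non-stochastic Control with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the control of a stable linear system under adversarial disturbances and convex costs, when the learner sees only an output of the state and the scalar cost it pays. Against time-varying policies with unknown path length $P_T$, Yan, Zhao and Zhou (2023) proved expected dynamic regret bounds of $\widetilde O(T^{3/4}(1+P_T)^{1/2})$ and $\widetilde O(T^{3/4}(1+P_T)^{1/4}+T^{5/6})$. We show that the minimax rate is $\widetilde\Theta(T^{2/3}(1+P_T)^{1/3})$. One controller attains it with high probability against all policy sequences at once. It needs neither $P_T$ nor the system matrices, and the costs need not be smooth or strongly convex. The controller combines a slowly moving base learner with a meta algorithm that adapts to $P_T$ in the presence of memory. The optimal base learner is not known to be efficient. A polynomial-time substitute gives $\widetilde O(T^{3/4}(1+P_T)^{1/4})$, which still improves both earlier bounds.

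**Keywords:** online non-stochastic control, partial feedback, dynamic regret, minimax rates, bandit convex optimization with memory

## 1 Introduction

Online non-stochastic control (Agarwal et al., 2019) asks how well a dynamical system can be steered without a statistical model of its disturbances or costs. With *partial feedback*, the learner interacts with

$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+\boldsymbol\xi_t,\qquad \mathbf y_t=C\mathbf x_t+\mathbf e_t, \tag{1.1}$$

and sees only the output $\mathbf y_t$ and the number $c_t(\mathbf y_t,\mathbf u_t)$. In a changing environment, the natural benchmark is a sequence of policies $\pi_{1:T}$. The *dynamic regret* against it is

$$\text{D-Reg}(\pi_{1:T})=\sum_{t=1}^T c_t(\mathbf y_t,\mathbf u_t)-\sum_{t=1}^T c_t(\mathbf y_t^\pi,\mathbf u_t^\pi), \tag{1.2}$$

where $(\mathbf y^\pi_t,\mathbf u^\pi_t)$ is the trajectory of the benchmark. Bounds depend on the path length $P_T$ of the policies, which the learner does not know.

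Yan et al. (2023) introduced this problem and gave the two algorithms at the top of Table 1. They asked whether their static rate $T^{3/4}$ is optimal, whether optimal dynamic regret is attainable without knowing $P_T$, and whether the loss they incur in unknown systems can be avoided. We answer all three questions.

**Table 1:** Dynamic regret for general convex costs with $P_T$ unknown, up to $\widetilde O(1)$ factors.

| Method | Known system | Unknown system | Guarantee | Polynomial time |
|---|---|---|---|---|
| Pronc-Combine (Yan et al., 2023) | $T^{3/4}(1+P_T)^{1/2}$ | $T^{4/5}(1+P_T)^{1/2}$ | expectation | yes |
| Pronc-Select (Yan et al., 2023) | $T^{3/4}(1+P_T)^{1/4}+T^{5/6}$ | same | expectation | yes |
| **Theorem 4(a)** | $T^{2/3}(1+P_T)^{1/3}$ | same | high probability | not known |
| **Theorem 4(b)** | $T^{3/4}(1+P_T)^{1/4}$ | same | high probability | yes |
| **Lower bound, Theorem 5** | $T^{2/3}(1+P_T)^{1/3}$ | same | expectation | |

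There are two obstacles. First, each change of policy causes a transient, so exploration must move slowly. The usual remedy freezes the policy over a batch, but this leaves too few samples to track small motions of the comparator. Second, adapting to $P_T$ requires trying several time scales, and the learners for those scales disturb one another through the state.

Our contributions are the following.

- We give a base learner that moves $\widetilde O(1)$ per block of $\tau$ rounds and has regret $\widetilde O(T/\tau+\tau^2(1+P_T))$. It redraws each direction of its exploration ellipsoid at a rate inversely proportional to the width in that direction.
- We give a meta algorithm that matches the best $\tau$ with high probability despite memory. It extends the credit mechanism that Zhang (2026) designed for memoryless multi-armed bandits.
- We deduce the minimax rate for known and unknown systems, with a matching lower bound for every path length in $[0,T]$.

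Section 2 reviews earlier work, Section 3 states the problem, and Section 4 presents the method and its guarantees. Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

**Online Non-stochastic Control.** Simchowitz et al. (2020) introduced the policy class used here. They and Hazan et al. (2020) handle unknown systems by random excitation, as we do. For bandit feedback and general convex costs, Gradu et al. (2020) and Cassel and Koren (2020) obtain $\widetilde O(T^{3/4})$ static regret. Faster static rates are known under extra assumptions: $\widetilde O(T^{2/3})$ for smooth costs (Cassel and Koren, 2020), and $\widetilde O(\sqrt T)$ for smooth, strongly convex costs (Suggala et al., 2024; Sun and Lu, 2024). With full information, Zhao et al. (2023) obtain $\widetilde O(\sqrt{T(1+P_T)})$ dynamic regret. To our knowledge, the bounds of Yan et al. (2023) were the best available for our setting.

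**Dynamic Regret of Bandit Convex Optimization (with Memory).** Without memory, $\widetilde O(\sqrt T)$ static regret is attainable in polynomial time (Bubeck et al., 2017; Fokkema et al., 2024; Bakhtiari et al., 2026). Liu et al. (2025) reach the path-length rate $T^{2/3}P_T^{1/3}$ with an inefficient algorithm that knows $P_T$ and may move freely. Memory raises the static rate to $T^{2/3}$ (Dekel et al., 2014; Suggala et al., 2024). Our lower bound uses the random walk of Dekel et al. (2014).

For multi-armed bandits, optimal adaptation to an unknown number of switches is impossible against adaptive adversaries (Marinov and Zimmert, 2021). Zhang (2026) achieved it in expectation against oblivious ones. From that work we take the split into main and challenge rounds, the randomized tests on dyadic intervals, and the rule that accumulated credit pays for a faster main learner. We add the treatment of memory and convex losses, and the high-probability analysis.

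Our base learner also draws on earlier ideas:

- Optimistic surrogates built from Gaussian gradient and Hessian estimates appear in Lattimore and György (2023).
- Negative bonuses for high-probability bounds appear in Zimmert and Lattimore (2022).
- Resampling fine scales more often than coarse ones is the idea of Koren et al. (2017).
- The mean of perturbed minimizers of a work function is a variant of the functional Steiner point of Sellke (2020).
- Lemma 4 is a local-norm version of the monotonicity argument of Suggala and Netrapalli (2020).

## 3 Preliminaries

### 3.1 Problem Setup

The system is (1.1), with $\mathbf x_1=0$, $\mathbf u_t\in\mathbb R^{d_u}$ and $\mathbf y_t\in\mathbb R^{d_y}$. An oblivious adversary fixes all costs and disturbances in advance. In round $t$ the learner observes $\mathbf y_t$, chooses $\mathbf u_t$, and observes $c_t(\mathbf y_t,\mathbf u_t)$. Signals with non-positive time index are zero.

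Let $\mathbf y^{\rm nat}_t$ be the output under zero control, and let $G^{[i]}=CA^{i-1}B$. By linearity,
$$\mathbf y_t=\mathbf y_t^{\rm nat}+\sum_{i\ge1}G^{[i]}\mathbf u_{t-i}.$$

**Definition 1** (Simchowitz et al., 2020). A *disturbance-response policy* has a parameter $M=(M^{[0]},\dots,M^{[m-1]})$ and plays $\mathbf u_t=\sum_{j<m}M^{[j]}\mathbf y^{\rm nat}_{t-j}$.

As in Yan et al. (2023), the comparators are sequences of such policies with $\|M_t\|_F\le R_M$. Their path length is $P_T=\sum_{t=2}^T\|M_t-M_{t-1}\|_F$. We write $d=md_ud_y$.

### 3.2 Assumptions

**Assumption 1** (Stability and boundedness). For all $i\ge0$ and all $t$, we have $\|A^i\|\le\kappa\rho^i$ with $\rho<1$, $\|B\|,\|C\|\le\kappa$, and $\|\boldsymbol\xi_t\|,\|\mathbf e_t\|\le W$.

**Assumption 2** (Costs). Each $c_t$ is convex. On the centered ball of any radius $a\ge1$, it is $L_ca$-Lipschitz and takes values in $[0,L_ca^2]$.

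These are the assumptions of Yan et al. (2023), with their spectral radius condition stated quantitatively. The learner knows $T$, $m$, $\rho$ and the constants $\kappa,W,L_c,R_M\ge1$. The notation $\widetilde O$ hides factors polynomial in these constants, $1/(1-\rho)$, $d$ and $\log T$.

## 4 Our Method

Section 4.1 isolates an online learning problem. Sections 4.2 and 4.3 solve it, and Section 4.4 returns to control.

### 4.1 Reduction to Online Learning

Let $\mathbb B$ be the Euclidean unit ball, and put $r=80(d+1)^{3/2}\sqrt{\ln T}$ and $R=3r^2$. The learner chooses decisions $w_t\in R\mathbb B$ and competes with $v_1,\dots,v_T\in\mathbb B$. For an interval $I$, let $P_I$ be the path length of $v$ inside $I$. Until Section 4.4, $P_T$ means $P_{[T]}$.

**Definition 2** (Bandit convex optimization with memory and inexact feedback). The adversary fixes functions $f_t$ and $F_t$ in advance. Each $f_t:\mathbb R^d\to\mathbb R$ is convex and $(1/R)$-Lipschitz, with values in $[0,1]$ on $R\mathbb B$. The learner pays and observes $\ell_t=F_t(w_{t-H:t})\in[0,1]$, where for $t>H$,

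$$|F_t(w_{t-H:t})-f_t(w_t)|\le\Lambda\Big(T^{-1/3}+\sum_{s=t-H+1}^t\|w_s-w_{s-1}\|\Big). \tag{4.1}$$

In control, $f_t$ is the normalized cost of a fixed policy. The sum in (4.1) accounts for transients, and the term $T^{-1/3}$ accounts for identification error. Appendix B.8 proves the reduction with $H,\Lambda=\widetilde O(1)$, and we treat $H$ and $\Lambda$ as $\widetilde O(1)$ throughout.

### 4.2 Base Algorithm

The meta algorithm uses only the following properties, in dimensions $d$ and $d+1$.

**Definition 3.** A *base learner of order $p$* takes a block length $\tau\le T$, which is a power of two, and a tolerance $\zeta\ge1$. It satisfies two conditions.

**(B1)** It announces the $\tau$ decisions of each block when the block starts. They lie in $r\mathbb B$, and their total movement inside the block is at most $r$.

**(B2)** Let $f_1,\dots,f_T$ be fixed, convex and 1-Lipschitz, with values in $[0,1]$ on $r\mathbb B$. Let each feedback $\ell_t\in[0,1]$ be a fixed function of the decisions in its block, with $\sum|\ell_t-f_t(w_t)|\le\zeta$ on every block. Then for each fixed $v_{1:T}\in\mathbb B^T$, with probability at least $1-T^{-4}$, all intervals $I$ satisfy

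$$\sum_{t\in I}\big(f_t(w_t)-f_t(v_t)\big)\le\Gamma\Big(\frac{|I|}\tau+\tau^p(1+P_I)\Big).$$

Here $\Gamma\ge1$ is a fixed polynomial in $d$, $\zeta$ and $\log T$.

Batching and restarting give order 3 (Theorem 2). The optimal rate needs order 2, which we now construct.

**The surrogate.** Put $\beta=10\sqrt{d\ln T}$. Let $\nu$ be a distribution on $\mathbb B$ with mean $\mu$. Let $S$ be positive definite with eigenvalues $s_1,\dots,s_d$, and use coordinates in an orthonormal eigenbasis of $S$. For a point $w$, define

$$\theta=S^{-1}(w-\mu),\qquad N_i=\Big(1+\sum_j\min\{1,s_j/s_i\}\,\theta_j^2\Big)^{1/2},\qquad b_i=\frac{\theta_i}{\beta N_i}.$$

Set $\Sigma=\frac12\mathbb E_{w\sim\nu}[b\theta^\top+\theta b^\top]$. For a vector $g$ and a symmetric matrix $Q$, the surrogate is

$$\varphi_{g,Q}(w)=\langle g,\theta\rangle+b^\top Q\theta-\operatorname{tr}(Q\Sigma). \tag{4.2}$$

It has mean zero under $\nu$. The next lemma chooses $S$ so that the curvature term $b^\top Q\theta$ pays, on average, for exploring with covariance $S^2$.

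**Lemma 1** (Balanced scale). For every $\nu$ there is an $S$ with $I/\tau\preceq S\preceq2I$ and $\Sigma=2I-2(\tau S)^{-2}$. Any such $S$ satisfies $\mathbb E_\nu\|\theta\|\le3d\beta$.

Write $|x|_S=\|S^{-1/2}x\|$ and $K_0=12d^{3/2}\beta^3$.

**Lemma 2** (Surrogate). Let $S$ be as in Lemma 1.

(a) Let $f$ be convex and 1-Lipschitz, $h(z)=f(\mu+Sz)$, and $Z\sim\mathcal N(0,I)$. Put $g=\mathbb E[h(Z)Z]$ and $Q=\mathbb E[h(Z)(ZZ^\top-I)]$. Then for all $w\in\mathbb B$,
$$\varphi_{g,Q}(w)\le f(w)-\mathbb Eh(Z)+6d/\tau.$$

(b) Let $g,Q$ be any pair with $|g_i|\le4\beta^3\sqrt{s_i}$ and $|Q_{ij}|\le4\beta^3\sqrt{\min\{s_i,s_j\}}$. Then $\varphi_{g,Q}$ is $K_0$-Lipschitz in $|\cdot|_S$, and $\varphi_{g,Q}(w)^2\le4K_0^2(1+\|\theta\|)$ on $\mathbb B$.

Part (a) holds on the whole ball, so the comparator may be far outside the exploration ellipsoid. The weights in $N_i$ are chosen for part (b).

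**Algorithm 1: Base Algorithm**

Set $\gamma=C_0(K_0^2+d\beta^2\zeta)/\tau$ for a large universal constant $C_0$. Set $K_1=K_0+\gamma\sqrt\tau$, $\eta=1/(2\sqrt dK_1\tau)$, $\lambda=2d+2\ln(\tau/\eta)$ and $V_1=0$. In block $k$:

1. Let $\nu$ be the law of $\arg\min_{w\in\mathbb B}\{V_k(w)-\langle z,w\rangle\}$, where $z$ has density proportional to $e^{-\|z\|}$. Let $\mu$ be its mean, and take $S$ from Lemma 1.
2. Let $\tau_i$ be the largest power of two not exceeding $\tau\min\{s_i,1\}$. Let $Z_{t,i}$ be a standard normal clipped to $[-\beta,\beta]$, drawn afresh and independently every $\tau_i$ rounds. Play $w_t=\mu+SZ_t$.
3. Form the block averages of $\ell_tZ_t$ and $\ell_t(Z_tZ_t^\top-I)$. Clip their entries to the ranges in Lemma 2(b), obtaining $\hat g$ and $\hat Q$.
4. With $\psi_k(w)=\varphi_{\hat g,\hat Q}(w)-\gamma\|S^{-1}(w-\mu)\|$, set
$$V_{k+1}(w)=\min_{w'\in\mathbb B}\big\{V_k(w')+\eta\psi_k(w')+\lambda\|w-w'\|\big\}.$$

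A direction of width $s_i$ is redrawn about $1/s_i$ times per block. It therefore costs $\widetilde O(1)$ movement and is estimated to accuracy about $\sqrt{s_i}$, which is what Lemma 2(b) requires.

**Lemma 3** (Estimation bias). In the setting of (B2), let $f$ be the average loss of a block, and define $h,g,Q$ as in Lemma 2(a). Conditionally on the earlier blocks, the entries of $\mathbb E\hat g-g$ and $\mathbb E\hat Q-Q$ are $O(\beta^2\zeta/\tau)$ in absolute value. So is $\mathbb E[\tau^{-1}\sum_tf_t(w_t)]-\mathbb Eh(Z)$.

The functions $\psi_k$ are not convex. We control them through the potential $\Phi(V)=\mathbb E_z\min_{w\in\mathbb B}\{V(w)-\langle z,w\rangle\}$.

**Lemma 4** (Local stability). Let $V$ be continuous on $\mathbb B$, and obtain $\nu,\mu$ from it as in Step 1. Let $S\succeq I/\tau$, and let $\psi$ be $\epsilon$-Lipschitz in $|\cdot|_S$ with $2\epsilon\sqrt{d\tau}\le1$. Then
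$$\Phi(V+\psi)-\Phi(V)\ge\mathbb E_\nu\psi-33d^2\epsilon^2\,\mathbb E_\nu\|S^{-1}(w-\mu)\|.$$

**Theorem 1.** Algorithm 1 is a base learner of order 2.

**Theorem 2.** There is a polynomial-time base learner of order 3.

### 4.3 Meta Algorithm

The best block length is about $(T/(1+P_T))^{1/(p+1)}$. We start a main learner with the largest candidate and halve the block length whenever faster *challengers* have demonstrably gained on it.

A challenger outputs a pair $(\alpha,w')$ and plays $\alpha\bar w_t+w'$, where $\bar w_t$ is the main learner's proposal. Its loss is convex in the pair, and the fixed pair $(1,0)$ copies the main learner. Its regret bound thus also limits the harm it can do.

**Algorithm 2: Meta Algorithm**

Take a base learner of order $p\in\{2,3\}$ with tolerance $\zeta=H+\Lambda(1+HR)$. Let $\Gamma_1=\widetilde O(1)$ be the constant of Lemma 5. Start with the largest power of two $\tau$ such that $\tau^{p+1}\le T$. Each *epoch* uses fresh learners and randomness, and counts time from its own start.

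1. Create a main learner, labelled $0$, with dimension $d$ and block length $\tau$. For all powers of two $\sigma\le\tau$ and $\sigma\le L\le\sigma^{p+1}$, create a challenger $(\sigma,L)$ with dimension $d+1$ and block length $\sigma$. Let $1/q$ be the total number of learners.
2. Cut time into *slots* of length $\tau$, and give each slot an independent, uniformly random owner among the learners. Write $o_t$ for the owner in round $t$.
3. For each challenger $(\sigma,L)$, cut time into *windows* of length $L$, and open each independently with probability $\sigma/\tau$. The challenger *acts* when it owns the slot and its window is open. It is paused at all other times.
4. The main learner proposes $\bar w_t$ in every round, and *acts* when it owns the slot. If a challenger acts with output $(\alpha_t,w'_t)$, play $w_t=\alpha_t\bar w_t+w'_t$. Otherwise play $w_t=\bar w_t$.
5. An acting learner receives feedback $0$ in the first $H$ rounds of each of its blocks, and $\ell_t$ afterwards. The main learner receives $0$ when it does not act.
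6. At the end $n$ of each slot, compute the credit $\widehat D(n)=\sum_{t\le n}(q^{-1}\mathbf 1\{o_t=0\}-1)\ell_t$. If $\tau>1$ and $\widehat D(n)\ge9\Gamma_1T/\tau$, halve $\tau$ and start a new epoch.

Step 5 makes the main learner's proposals independent of the challengers, despite the memory. The open windows then form an independent sample of its regret.

**Theorem 3.** In the problem of Definition 2, Algorithm 2 ensures that with probability at least $1-T^{-3}$, all $v_{1:T}\in\mathbb B^T$ satisfy
$$\sum_{t=1}^T\big(\ell_t-f_t(v_t)\big)\le\widetilde O\Big(T^{\frac p{p+1}}(1+P_T)^{\frac1{p+1}}\Big).$$

### 4.4 Back to Online Non-stochastic Control

Identify $w\in\mathbb R^d$ with the parameter $M(w)=R_Mw$. Put $h_0=\lceil10\ln T/(1-\rho)\rceil$ and $n_0=\lceil T^{2/3}\rceil$. Let $\Pi$ be the projection onto the centered ball of radius $W(1+\kappa^2/(1-\rho))$, which contains every $\mathbf y_t^{\rm nat}$.

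**Algorithm 3: Controller**

1. If the system is known, set $\widehat G=G$. Otherwise, play independent uniform sign vectors for $n_0+h_0$ rounds, and set $\widehat G^{[i]}=n_0^{-1}\sum_{t\le n_0}\mathbf y_{t+i}\mathbf u_t^\top$ for $i\le h_0$.
2. In each later round, obtain $w_t$ from Algorithm 2 and play
$$\mathbf u_t=\sum_{j<m}M^{[j]}(w_t)\,\widehat{\mathbf y}^{\rm nat}_{t-j},\qquad \widehat{\mathbf y}^{\rm nat}_s=\Pi\Big(\mathbf y_s-\sum_{i\le h_0}\widehat G^{[i]}\mathbf u_{s-i}\Big).$$
3. Return $\ell_t=T^{-1}\lfloor Tc_t(\mathbf y_t,\mathbf u_t)/C_f+\omega_t\rfloor$ to Algorithm 2. Here the $\omega_t$ are independent and uniform on $[0,1)$, and $C_f=\widetilde O(1)$ is the normalization fixed in Appendix B.8.

**Theorem 4** (Main theorem). Let Assumptions 1 and 2 hold, with the system either known or unknown. With probability at least $1-1/T$, Algorithm 3 satisfies the following bounds simultaneously for all comparator sequences $\pi_{1:T}$.

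(a) With the base learner of Theorem 1,
$$\text{D-Reg}(\pi_{1:T})\le\widetilde O\big(T^{2/3}(1+P_T)^{1/3}\big).$$

(b) With the base learner of Theorem 2, it runs in polynomial time and
$$\text{D-Reg}(\pi_{1:T})\le\widetilde O\big(T^{3/4}(1+P_T)^{1/4}\big).$$

Both bounds also hold in expectation.

**Theorem 5** (Lower bound). There is a scalar system with fixed disturbances, and with $m=\kappa=W=R_M=1$, that has the following property. Let $T\ge2$ and $P\in[0,T]$. For every controller, even one that knows the system and $P$, there are costs satisfying Assumption 2 with $L_c=7$ and a comparator with $P_T\le P$ such that
$$\mathbb E[\text{D-Reg}(\pi_{1:T})]\ge\Omega\big(T^{2/3}(1+P)^{1/3}/\log^{3/2}T\big).$$

**Remark 1.** Theorem 4(a) improves on the better of the two bounds of Yan et al. (2023) by a power of $T$ whenever $P_T\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For example, at $P_T=T^{1/6}$ the rate falls from $T^{5/6}$ to $T^{13/18}$.

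**Remark 2.** The improvement concerns $T$ and $P_T$. We have not optimized the hidden polynomial factors, which are larger than those of gradient-based methods. The controller also uses parameters from a ball that is an $\widetilde O(1)$ factor larger than the comparator's.

## 5 Conclusion

The minimax dynamic regret of non-stochastic control with partial feedback is $\widetilde\Theta(T^{2/3}(1+P_T)^{1/3})$. Not knowing the path length or the dynamics costs only $\widetilde O(1)$ factors. It remains open whether this rate is attainable in polynomial time, since Algorithm 1 minimizes non-convex functions and solves a fixed-point equation. The optimal dependence on the dimension is also open.

## Appendix A. Preliminaries

Unmarked norms are Euclidean for vectors and operator norms for matrices. In the upper bounds we assume that $T$ exceeds a universal constant, since they are trivial otherwise. Incomplete blocks and shorter horizons are padded with zero losses and a constant comparator.

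For continuous $V$, the function $z\mapsto\max_{w\in\mathbb B}\{\langle z,w\rangle-V(w)\}$ is convex, and each maximizer is a subgradient. The optimizer in Algorithm 1 is therefore unique for almost every $z$. If Lemma 1 has several solutions, we take the lexicographically first, and we choose the eigenbasis in the same way.

## Appendix B. Analysis

### B.1 Proof of Lemma 1

In matrix form, $b=\beta^{-1}N(S)^{-1}\theta$, where $N(s)^2=1+\theta^\top\min\{I,S/s\}\theta$. Thus $\Sigma$ does not depend on the eigenbasis and is continuous in $S$.

Put $\Psi(S)=\Sigma+2(\tau S)^{-2}-2I$. If $e$ is a unit eigenvector of $S$ with eigenvalue $s$, then
$$0\le e^\top\Sigma e=\mathbb E\frac{(e^\top\theta)^2}{\beta N(s)}\le\frac{\mathbb E|e^\top\theta|}\beta\le\frac2{\beta s}.$$
Hence $e^\top\Psi e\ge0$ when $s=1/\tau$, and $e^\top\Psi e<0$ when $s=2$.

Map $S$ to the matrix obtained by clipping the eigenvalues of $S+\Psi(S)$ to $[1/\tau,2]$. This is a continuous self-map of the compact convex set $\{I/\tau\preceq S\preceq2I\}$, so Brouwer's theorem gives a fixed point. There, $S$ and $\Psi(S)$ are diagonal in a common basis, and $s_i$ equals the clipped value of $s_i+\Psi_{ii}$. A positive $\Psi_{ii}$ would force $s_i=2$, and a negative one would force $s_i=1/\tau$. Both are excluded above, so $\Psi(S)=0$.

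Finally, $N_i\le1+\|\theta\|$, so
$$2d\ge\operatorname{tr}\Sigma\ge\frac1\beta\,\mathbb E\frac{\|\theta\|^2}{1+\|\theta\|}\ge\frac{\mathbb E\|\theta\|-1}\beta.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

**(a)** Gaussian integration by parts gives $g=\mathbb E\nabla h(Z)$ and $Q=\mathbb E[Z\nabla h(Z)^\top]$. By convexity, $\mathcal D_x=h(x)-h(Z)-\langle\nabla h(Z),x-Z\rangle$ is nonnegative for every $x$. We have
$$\mathbb E\mathcal D_\theta=f(w)-\mathbb Eh(Z)-\langle g,\theta\rangle+\operatorname{tr}Q,\qquad \mathbb E\mathcal D_0\le\operatorname{tr}Q,$$
where the second relation uses Jensen's inequality.

The difference $\mathcal D_0-\mathcal D_\theta=h(0)-h(\theta)+\langle\nabla h(Z),\theta\rangle$ is at most $2\|w-\mu\|\le4$ in absolute value. The variable $X=\langle b,Z\rangle$ is a centered normal with variance at most $d/\beta^2=1/(100\ln T)$. Therefore
$$b^\top Q\theta=\mathbb E[X(\mathcal D_0-\mathcal D_\theta)]\le\mathbb E[\mathcal D_0+\mathcal D_\theta]+4\mathbb E\big[|X|\mathbf 1\{|X|>1\}\big]\le\mathbb E[\mathcal D_0+\mathcal D_\theta]+\frac4T.$$
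Rearranging,
$$\langle g,\theta\rangle+b^\top Q\theta-2\operatorname{tr}Q\le f(w)-\mathbb Eh(Z)+4/T.$$
Since $|\partial_ih|\le s_i$, we have $|Q_{ii}|\le s_i$. Hence $2\operatorname{tr}Q-\operatorname{tr}(Q\Sigma)=2\sum_iQ_{ii}/(\tau s_i)^2\le2d/\tau$, and (a) follows.

**(b)** Write $a=4\beta^3$ and $\varrho_{ij}=\min\{1,s_j/s_i\}$, so that $\min\{s_i,s_j\}=s_i\varrho_{ij}$. By Cauchy–Schwarz, $|(Q\theta)_i|\le a\sqrt{ds_i}\,N_i$. Using $|\theta_i|\le N_i$ and $\sqrt{\varrho_{ij}}|\theta_j|\le N_i$,
$$\beta\Big|\frac{\partial b_i}{\partial\theta_j}\Big|=\Big|\frac{\mathbf 1\{i=j\}}{N_i}-\frac{\varrho_{ij}\theta_i\theta_j}{N_i^3}\Big|\le\frac{\sqrt{\varrho_{ij}}}{N_i}.$$
As $\beta\ge\sqrt d$ and $|b_i|\le1$, this gives
$$\Big|\frac{\partial\varphi}{\partial\theta_j}\Big|\le|g_j|+\sum_i|b_iQ_{ij}|+\sum_i\Big|\frac{\partial b_i}{\partial\theta_j}(Q\theta)_i\Big|\le3da\sqrt{s_j}.$$
Consequently $|\varphi(w)-\varphi(w')|\le3d^{3/2}a\|S^{1/2}(\theta-\theta')\|=K_0|w-w'|_S$.

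For the last claim, combine this with $|\varphi(\mu)|=|\operatorname{tr}(Q\Sigma)|\le2\sqrt2da\le K_0$ and $|w-\mu|_S^2=\langle w-\mu,\theta\rangle\le2\|\theta\|$. ∎

### B.3 Proof of Lemma 3

Let $h_t(z)=f_t(\mu+Sz)$. Let $\chi(z)$ be one of $1$, $z_i$ and $z_iz_j-\mathbf 1\{i=j\}$, with indices ordered so that $s_i\le s_j$. On $[-\beta,\beta]^d$ we have $|\chi|\le\beta^2$ and $h_t\in[0,1]$. Put $Y=\tau^{-1}\sum_th_t(Z_t)\chi(Z_t)$.

A Gaussian vector differs from its clipped version with probability at most $2dT^{-50d}$, and $|h_t(z)|\le1+2\|z\|$. By Cauchy–Schwarz,
$$|\mathbb EY-\mathbb E[h(Z)\chi(Z)]|=O(\beta^2/T).$$
This settles the case $\chi=1$.

In the other cases, condition on all draws of the coordinates other than $i$. Then $Y$ is an average of $\tau/\tau_i\ge1/s_i$ independent variables bounded by $\beta^2$. Setting $Z_{t,i}$ to zero changes $h_t(Z_t)$ by at most $\beta s_i$, and the conditional mean of $\chi(Z_t)$ is at most $1/T$ in absolute value. So the conditional mean of $Y$ is at most $\beta^3s_i+1/T\le3\beta^3\sqrt{s_i}$ in absolute value. Hoeffding's inequality gives
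$$\Pr\big(|Y|>4\beta^3\sqrt{s_i}\big)\le2e^{-\beta^2/2}.$$
Thus clipping $Y$ changes its mean by $O(\beta^2/T)$.

The algorithm's unclipped average is within $\beta^2\zeta/\tau$ of $Y$. Since clipping is 1-Lipschitz, the lemma follows. ∎

### B.4 Proof of Lemma 4

Let $U=U(z)$ and $U'=U'(z)$ be the perturbed minimizers for $V$ and $V+\psi$. Then
$$\Phi(V+\psi)-\Phi(V)\ge\mathbb E\psi(U')\ge\mathbb E\psi(U)-\epsilon\,\mathbb E|U'-U|_S. \tag{B.1}$$

Put $a=2\epsilon\sqrt d$. Let $\delta$ range over the $2d$ vectors $\pm as_i^{-1/2}e_i$, where $e_i$ are the eigenvectors of $S$. Each has norm at most $a\sqrt\tau\le1$. Write $U^\delta=U(z+\delta)$. Adding the optimality inequalities of $U'$ and $U^\delta$ gives
$$\langle\delta,U'-U^\delta\rangle\le\psi(U^\delta)-\psi(U')\le\epsilon|U'-U|_S+\epsilon|U^\delta-U|_S.$$
Some $\delta$ satisfies $\langle\delta,U'-U\rangle\ge2\epsilon|U'-U|_S$, and every $\delta$ satisfies $\langle\delta,U^\delta-U\rangle\le a|U^\delta-U|_S$. Hence
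$$|U'-U|_S\le3\sqrt d\sum_\delta|U^\delta-U|_S. \tag{B.2}$$

The convex function $J(z)=\max_w\{\langle z,w-\mu\rangle-V(w)\}$ has gradient $U-\mu$ almost everywhere. Suppose first that $J$ is smooth. The matrix $S^{-1/2}\nabla^2JS^{-1/2}$ is positive semidefinite, so its norm is at most its trace, which is $\operatorname{div}(S^{-1}\nabla J)$. Integrating by parts against the density of $z$,
$$\begin{aligned}\mathbb E|\nabla J(z+\delta)-\nabla J(z)|_S&\le a\int_0^1\mathbb E\operatorname{div}(S^{-1}\nabla J)(z+t\delta)\,dt\\&=a\int_0^1\mathbb E\Big\langle S^{-1}\nabla J(z+t\delta),\frac z{\|z\|}\Big\rangle dt\le ea\,\mathbb E\|S^{-1}\nabla J(z)\|.\end{aligned}$$
The last step holds because a shift of norm at most one changes the density by a factor of at most $e$.

For general $J$, apply this to its mollifications. Their gradients are bounded by 2 and converge almost everywhere, so the inequality passes to the limit. With (B.2), it yields
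$$\mathbb E|U'-U|_S\le12e\,d^2\epsilon\,\mathbb E\|S^{-1}(U-\mu)\|.$$
Substitute this into (B.1) and use $12e<33$. ∎

### B.5 Proof of Theorem 1

Here $\widetilde O$ also hides polynomial factors in $\zeta$.

**Movement.** We have $\|w_t\|\le1+2\beta\sqrt d\le r$. Since $\tau_i>\tau s_i/4$, coordinate $i$ changes fewer than $4/s_i$ times in a block, each time by at most $2\beta s_i$. The movement is at most $8d\beta\le r$, which proves (B1).

For (B2), let $v^k$ be the comparator in the first round of block $k$. Replacing $v_t$ by $v^k$ costs at most $\tau P_I$. Dropping the incomplete blocks at the ends of $I$ costs at most $2\tau$. It remains to treat a run of $n\le|I|/\tau$ complete blocks.

**From losses to surrogates.** Let $\bar f_k$ be the average loss of block $k$, and let $\theta_k$ be the value of $\theta$ at $v^k$ in that block. Define
$$X_k=\varphi_{\hat g,\hat Q}(v^k)+\frac1\tau\sum_{t\in\text{block }k}f_t(w_t).$$
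The surrogate is linear in $(g,Q)$, and $\|b\|_1\le\sqrt d$. Lemmas 2(a) and 3 therefore bound the conditional mean of $X_k$ by
$$\bar f_k(v^k)+O(d\beta^2\zeta/\tau)(1+\|\theta_k\|).$$
Lemma 2(b) gives $X_k^2\le9K_0^2(1+\|\theta_k\|)$, and this bound is determined before block $k$.

Apply Lemma 6(a) with $\epsilon=1/\tau$ and $\delta=T^{-6}$ to each run of blocks. For large enough $C_0$, with probability at least $1-T^{-4}$, every run satisfies
$$\sum_k\Big(\frac1\tau\sum_{t\in\text{block }k}f_t(w_t)-\bar f_k(v^k)\Big)\le-\sum_k\psi_k(v^k)+\gamma n+6\tau\ln T. \tag{B.3}$$

**Regret on the surrogates.** By Lemmas 1 and 2(b), $\psi_k$ is $K_1$-Lipschitz in $|\cdot|_S$ and $\mathbb E_\nu\psi_k\ge-3d\beta\gamma$. Lemma 4 with $\epsilon=\eta K_1$ gives
$$\Phi(V_k+\eta\psi_k)-\Phi(V_k)\ge-3d\beta\eta\,(\gamma+33d^2\eta K_1^2)=-\eta\,\widetilde O(1/\tau).$$
The minimization in Step 4 lowers $\Phi$ by at most
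$$2\mathbb E(\|z\|-\lambda)_+\le2\mathbb Ee^{(\|z\|-\lambda)/2}=2^{d+1}e^{-\lambda/2}\le2\eta/\tau,$$
because $\|z\|$ has the Gamma$(d,1)$ distribution.

Each $V_k$ is $\lambda$-Lipschitz, $\mathbb Ez=0$, and $\mathbb E\|z\|=d$. Hence $0\le V_k(w)-\Phi(V_k)\le2\lambda+d$ on $\mathbb B$. Step 4 also gives, for every $w\in\mathbb B$,
$$V_{k+1}(w)\le V_k(v^k)+\eta\psi_k(v^k)+\lambda\|w-v^k\|.$$
Use this with $w=v^{k+1}$, except that $w=v^k$ in the last block of the run. Telescoping yields
$$-\sum_k\psi_k(v^k)\le\frac{2\lambda+d+\lambda P_I}\eta+\widetilde O(n/\tau)=\widetilde O\big(\tau(1+P_I)+n/\tau\big).$$
Insert this into (B.3) and multiply by $\tau$. ∎

### B.6 Proof of Theorem 2

Run the algorithm of Lemma 7 on $\mathbb B$ with $n=\tau^2$ and $\delta=T^{-12}$. Hold each of its decisions for one block, and restart it every $\tau^2$ blocks. Feed it the block average of $\ell_t/\zeta$ plus independent $\mathcal N(0,1/4)$ noise. Property (B1) is immediate.

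Compare one run with the ideal run in which $f_t(w_t)$ replaces $\ell_t$. Lemma 7 applies to the ideal run. Given the same history, the observation means in the two runs differ by at most $1/\tau$. The likelihood ratio of the real run to the ideal one thus has second moment at most $\exp(4n/\tau^2)=e^4$. By Cauchy–Schwarz, the real run violates the bound of Lemma 7 with probability at most $e^2\sqrt\delta$. A union bound over runs gives failure probability at most $T^{-4}$.

A complete run lasts $\tau^3$ rounds and has static regret $\widetilde O(\zeta\tau^2)$. A moving comparator adds at most $\tau^3$ times its path length in that run. The incomplete runs at the ends of $I$ add at most $2\tau^3$. This proves (B2) with $p=3$. ∎

### B.7 Proof of Theorem 3

Fix $v_{1:T}$. We may assume $1+P_T\le T$, since the regret never exceeds $T$. Let $\tau^\star$ be the largest power of two with $(\tau^\star)^{p+1}(1+P_T)\le T$. The target bound is $\widetilde O(T/\tau^\star)$.

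Consider one epoch, conditionally on everything before it. For the analysis, let it run to the end of the horizon without stopping. Define
$$a_t=f_t(\bar w_t)-f_t(v_t),\qquad \mathrm{Reg}(n)=\sum_{t\le n}a_t,\qquad D(n)=\sum_{t\le n}\big(f_t(\bar w_t)-f_t(w_t)\big).$$

**Lemma 5** (One epoch). There is a $\Gamma_1=\widetilde O(1)$, independent of $v_{1:T}$ and $\tau$, with the following property. Put $\mathcal E=\Gamma_1T/\tau$. Then $\tau/q\le\mathcal E$, and with probability $1-O(T^{-4}\log^2T)$, for all $n$:

(a) $\sum_{t\le n}|\ell_t-f_t(w_t)|\le\mathcal E$, $\;|\widehat D(n)-D(n)|\le\mathcal E$, and $D(n)\ge-\mathcal E$;

(b) if $\tau\le\tau^\star$, then $\mathrm{Reg}(n)\le\mathcal E$;

(c) if $\tau>\tau^\star$ and $D(n)\le11\mathcal E$, then $\mathrm{Reg}(n)\le\widetilde O(T/\tau^\star)$.

**Proof.** Put $\Delta=T/\tau$. Since $\tau^{p+1}\le T$ and $p\ge2$, both $\tau^p$ and $\sqrt{T\tau}$ are at most $\Delta$. Also $1/q=O(\log^2T)$. We invoke (B2) $O(\log^2T)$ times. We invoke Lemma 6 with $\delta=T^{-8}$ and a union bound over learners and intervals.

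*Step 1: feedback errors.* By Lemma 6(b), challenger $(\sigma,L)$ has at most $4T\sigma/(L\tau)+O(\log T)$ open windows. Each contains $L/\sigma\le\tau^p$ blocks, so the challenger acts in $\widetilde O(\Delta)$ blocks.

Cut time at the boundaries of the slots and of all these blocks. This gives $\widetilde O(\Delta)$ segments, each of length at most $T^{1/3}$. By (B1), the played points lie in $R\mathbb B$ and move by at most $r^2+(r+1)r\le R$ inside a segment.

Bound the error $|\ell_t-f_t(w_t)|$ by 1 in the first $H$ rounds of a segment, and use (4.1) afterwards. The total error on the segment is at most $H+\Lambda(1+HR)=\zeta$. This remains true if the first $H$ feedback values are replaced by zero. In particular, $\sum_t|\ell_t-f_t(w_t)|=\widetilde O(\Delta)$.

*Step 2: independence.* The main learner receives nonzero feedback only when the last $H+1$ decisions are its own proposals from the current block. Its proposals are thus determined by the owners and its own random bits. Let $\mathcal G$ be the $\sigma$-field that these generate. The window openings are independent of $\mathcal G$.

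Given the owners, (B2) applies to the main learner with losses $\mathbf 1\{o_t=0\}f_t$. Given $\mathcal G$ and the openings, (B2) applies to each challenger on the rounds where it acts. Its losses $(\alpha,w')\mapsto f_t(\alpha\bar w_t+w')$ are then fixed, convex and 1-Lipschitz.

The proposals in a slot are made before that slot's owner has any effect. Applying Lemma 6(a) over slots, for any deterministic labels $j(t)$ and all intervals $I$,
$$\Big|\sum_{t\in I}\big(\mathbf 1\{o_t=j(t)\}-q\big)a_t\Big|\le\widetilde O(\sqrt{T\tau})\le\widetilde O(\Delta). \tag{B.4}$$
The same holds with $f_t(\bar w_t)$ in place of $a_t$. We use this for constant labels and for the labels of Step 4.

If $\ell_t$ is replaced by $f_t(w_t)$, then $\widehat D(n)-D(n)$ becomes $\sum_{t\le n}(q^{-1}\mathbf 1\{o_t=0\}-1)f_t(\bar w_t)$. Together with Step 1, this shows $|\widehat D(n)-D(n)|=\widetilde O(\Delta)$.

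*Step 3: basic regret bounds.* Let $D_j(n)$ be the part of $D(n)$ from rounds where challenger $j$ acts, so that $D=\sum_jD_j$. Apply (B2) with the constant comparator $(1,0)$. Since $j$ acts in $\widetilde O(\Delta)$ blocks,
$$D_j(n)-D_j(n')\ge-\widetilde O(\Delta)\qquad\text{for all }0\le n'\le n. \tag{B.5}$$
Summing over $j$ gives $D(n)\ge-\widetilde O(\Delta)$. For the main learner, (B2) and (B.4) give
$$\sum_{t\in I}a_t\le\widetilde O(\Delta+\tau^pP_I)\qquad\text{for all }I. \tag{B.6}$$
If $\tau\le\tau^\star$, then $\tau^pP_T\le\Delta$. We now fix $\Gamma_1$ large enough for (a), (b) and $\tau/q\le\mathcal E$.

*Step 4: large regret produces credit.* Let $\sigma=\tau^\star<\tau$. Start from the windows of length $\sigma^{p+1}$, and repeatedly bisect any piece $I$ with $P_I>1$ and $|I|>\sigma$. At most $P_T$ pieces of each length are bisected. The result is a deterministic partition into $\widetilde O(T/\sigma^{p+1})$ pieces.

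A piece $I$ is a window of challenger $(\sigma,|I|)$. Let $j(t)$ be this challenger for $t\in I$, and put
$$a_I=\sum_{t\in I}\mathbf 1\{o_t=j(t)\}a_t,\qquad g_I=(a_I-4\Gamma\sigma^p)_+.$$
Every piece has $P_I\le1$ or $|I|=\sigma\le\Delta$. By (B.6), the sum of $a_t$ over any subinterval of a piece is at most $\widetilde O(\Delta)$. By (B.4), $g_I\le\widetilde O(\Delta)$ as well. These bounds concern only $\mathcal G$-measurable quantities. Note also that $g_I>0$ forces $|I|>\sigma$, and hence $P_I\le1$.

Suppose $D(n)\le11\mathcal E$. Let $n'$ be the last endpoint of a piece with $n'\le n$, or $0$ if there is none. By (B.5), every challenger satisfies $D_j(n')\le D(n)+\widetilde O(\Delta)\le\widetilde O(\Delta)$.

Fix $j=(\sigma,L)$. Consider the comparator that equals $(0,v_t)$ on the open pieces of length $L$ with $g_I>0$, and $(1,0)$ elsewhere. It is determined by $\mathcal G$ and the openings, and does not depend on $n$. Each selected piece adds at most $1+2\sqrt2<4$ to its path length.

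Let $\mathcal I$ be the set of pieces of length $L$ inside $[n']$. Then
$$D_j(n')\ge\sum_{I\in\mathcal I,\ I\text{ open}}g_I-\widetilde O(\Delta)\ge\frac\sigma{2\tau}\sum_{I\in\mathcal I}g_I-\widetilde O(\Delta).$$
The first inequality is (B2). The second is Lemma 6(b), conditionally on $\mathcal G$. It follows that $\sum_{I\in\mathcal I}g_I\le\widetilde O(\tau\Delta/\sigma)=\widetilde O(T/\sigma)$.

Sum over the $O(\log T)$ values of $L$, and add $4\Gamma\sigma^p$ for each piece. This gives $\sum_{I\subseteq[n']}a_I\le\widetilde O(T/\sigma)$. By (B.4), $\mathrm{Reg}(n')\le\widetilde O(T/\sigma)$. The rounds in $(n',n]$ lie in one piece and add at most $\widetilde O(\Delta)$, which proves (c). ∎

**Summing over epochs.** There are $O(\log T)$ epochs, so Lemma 5 holds in all of them with probability at least $1-T^{-3}$. An epoch whose last round is $n$ has regret at most $\mathrm{Reg}(n)-D(n)+\mathcal E$.

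Suppose $\tau>\tau^\star$. The credit changes by at most $\tau/q\le\mathcal E$ within a slot, so $\widehat D(n)\le10\mathcal E$ and $D(n)\le11\mathcal E$. By (a) and (c), the epoch has regret $\widetilde O(T/\tau^\star)$.

Suppose $\tau\le\tau^\star$. By (a) and (b), the regret is at most $3\mathcal E$. If the credit test ends the epoch, then $D(n)\ge8\mathcal E$ and the regret is at most $-6\mathcal E$. Since $\mathcal E$ doubles between epochs, this cancels the bound for the next epoch. All these epochs together therefore cost at most $3\Gamma_1T/\tau^\star$.

This proves a bound $\Gamma_2T^{p/(p+1)}(1+P_T)^{1/(p+1)}$, with $\Gamma_2=\widetilde O(1)$, for each fixed comparator. Apply it to a deterministic minimizer over $\mathbb B^T$ of
$$\sum_tf_t(v_t)+\Gamma_2T^{\frac p{p+1}}\big(1+P_T(v_{1:T})\big)^{\frac1{p+1}}.$$
On the same event, the bound then holds for every comparator. ∎

### B.8 Proof of Theorem 4

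**Boundedness.** For $w\in R\mathbb B$ we have $\sum_j\|M^{[j]}(w)\|\le\bar R:=\sqrt mR_MR$. Because of the projection $\Pi$, all controls and outputs have norm $\widetilde O(1)$ on every sample path. On this range the costs are $\widetilde O(1)$-bounded and $\widetilde O(1)$-Lipschitz.

The regret is thus always $\widetilde O(T)$. So the expectation bounds follow from the high-probability ones, and we may assume that $T$ exceeds any fixed $\widetilde O(1)$ quantity.

**Identification.** In the unknown case,
$$\widehat G^{[i]}-G^{[i]}=\frac1{n_0}\sum_{t\le n_0}\mathbf y^{\rm nat}_{t+i}\mathbf u_t^\top+\sum_{j\ge1}G^{[j]}\,\frac1{n_0}\sum_{t\le n_0}\big(\mathbf u_{t+i-j}\mathbf u_t^\top-\mathbf 1\{i=j\}I\big).$$
Each entry of each sum over $t$ is a sum of bounded martingale differences, ordered by the latest control involved. Only $j\le T$ contributes. By Lemma 6(a) and a union bound, with probability at least $1-T^{-3}$,
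$$\varepsilon:=\sum_{i\le h_0}\|\widehat G^{[i]}-G^{[i]}\|=\widetilde O(T^{-1/3}).$$
Condition on an identification phase with this property. It costs $\widetilde O(T^{2/3})$ regret, and we may assume $\bar R\varepsilon\le1/2$. In the known case $\varepsilon=0$. In both cases,
$$\widehat{\mathbf y}^{\rm nat}_s=\Pi\Big(\mathbf y_s^{\rm nat}+\sum_{i\le h_0}(G^{[i]}-\widehat G^{[i]})\mathbf u_{s-i}+\sum_{i>h_0}G^{[i]}\mathbf u_{s-i}\Big). \tag{B.7}$$
The last sum is $\widetilde O(T^{-10})$, so $\|\widehat{\mathbf y}^{\rm nat}_s-\mathbf y^{\rm nat}_s\|=\widetilde O(T^{-1/3})$.

**Convex losses.** Let $(\mathbf y_t(w),\mathbf u_t(w))$ be the trajectory of the fixed policy $M(w)$. It is affine in $w$, so $f_t(w)=c_t(\mathbf y_t(w),\mathbf u_t(w))/C_f$ is convex. Choose $C_f=\widetilde O(1)$ so that all normalized costs lie in $[0,1]$ and $f_t$ is $(1/R)$-Lipschitz on $R\mathbb B$. Extend $f_t$ to $\mathbb R^d$ by $\min_{w'\in R\mathbb B}\{f_t(w')+\|w-w'\|/R\}$, which preserves convexity and the Lipschitz constant.

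Let $t$ be more than $h_0$ rounds after identification. For $0\le i\le h_0$, the control $\mathbf u_{t-i}$ differs from $\mathbf u_{t-i}(w_t)$ by $\widetilde O(T^{-1/3}+\|w_{t-i}-w_t\|)$. Hence every decision sequence satisfies
$$\big|c_t(\mathbf y_t,\mathbf u_t)/C_f-f_t(w_t)\big|\le\widetilde O\Big(T^{-1/3}+\sum_{s=t-h_0+1}^t\|w_s-w_{s-1}\|\Big). \tag{B.8}$$
The comparator $v_t=M_t/R_M$ has path length at most $P_T$. The same calculation, now without identification error, gives
$$\sum_t\big|c_t(\mathbf y_t^\pi,\mathbf u_t^\pi)/C_f-f_t(v_t)\big|\le\widetilde O(1+P_T). \tag{B.9}$$

**Finite memory.** Put $H=(m+h_0)(\lceil10\log_2T\rceil+1)$. Take two decision sequences that agree on $[t-H,t]$, and let $\delta_s$ be the distance between their controls in round $s$. By (B.7), for $s$ in this interval,
$$\delta_s\le\tfrac12\max_{s-m-h_0\le j<s}\delta_j+\widetilde O(T^{-10}).$$
Iterating gives $\delta_s=\widetilde O(T^{-10})$ for $t-h_0\le s\le t$. The two normalized costs in round $t$ thus differ by at most $T^{-9}$.

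Define $F_t(w_{t-H:t})$ as the value that Step 3 of Algorithm 3 would return if all decisions before $t-H$ were zero. Since $\omega_t$ is independent of the decisions up to round $t$, we have $\ell_t\ne F_t(w_{t-H:t})$ with probability at most $T^{-8}$. Except with probability $T^{-7}$, the real run therefore coincides with the run driven by the functions $F_t$.

Given $\omega_{1:T}$, these functions are fixed. Rounding changes a value by at most $1/T$, so (B.8) implies (4.1) with $\Lambda=\widetilde O(1)$. Theorem 3 now applies. Together with (B.9), it gives, with probability at least $1-1/T$ and for all comparators,
$$\text{D-Reg}(\pi_{1:T})\le\widetilde O\Big(T^{2/3}+1+P_T+T^{\frac p{p+1}}(1+P_T)^{\frac1{p+1}}\Big).$$
The last term dominates because $P_T\le2R_MT$. Take $p=2$ for (a) and $p=3$ for (b). Algorithms 2 and 3 add only polynomial overhead to their $O(\log^2T)$ base learners. ∎

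### B.9 Proof of Theorem 5

Take $A=0$, $B=C=1$, $\xi_t=0$ and $e_t=1$. Then $y_t=1+u_{t-1}$, and the policy $M\in[-1,1]$ plays $u_t=M$. Use $K=\lfloor1+P/2\rfloor$ stages of $n=\lfloor T/K\rfloor$ rounds, and give any remaining rounds zero cost. Put $k=1+\log_2T$ and $\epsilon=n^{-1/3}/(16k^{3/2})$.

**The costs.** In each stage, number the rounds $1,\dots,n$. Independently draw a uniform sign $\chi$ and a copy of the following walk of Dekel et al. (2014). Let $t^-$ be $t$ minus the largest power of two dividing $t$. Set $X_0=0$, and let $X_t$ be $X_{t^-}$ plus an independent $\mathcal N(0,1/(16k^2))$ increment. Each $X_t$ is a sum of at most $k$ increments, and each round lies in at most $k$ of the intervals $(t^-,t]$.

Write $\bar x$ for $x$ clipped to $[-1,1]$. The cost is
$$c_t(y,u)=1+\bar X_t+\epsilon|u-\chi|+\mathbf 1\{t>1\}\,|u-y+1|.$$
It satisfies Assumption 2 with $L_c=7$. The comparator plays $M=\chi$ in each stage, so its path length is at most $2(K-1)\le P$. The regret in a stage is at least
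$$Y=\epsilon\sum_t|\bar u_t-\chi|+\mathrm{Mov},\qquad \mathrm{Mov}=\sum_{t=2}^n|\bar u_t-\bar u_{t-1}|.$$

**The unclipped game.** Condition on the earlier stages and the controller's randomness. First let the feedback use $X_t$ in place of $\bar X_t$, and write $\mathbb P_\pm$ for its law given $\chi=\pm1$.

After subtracting known terms, the controller observes $X_t+\epsilon|u_t-\chi|$. Given the past, this is Gaussian with variance $1/(16k^2)$. Since $|u+1|-|u-1|=2\bar u$, its means under the two signs differ by $2\epsilon|\bar u_t-\bar u_{t^-}|$, where $\bar u_0=0$. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=32k^2\epsilon^2\,\mathbb E_+\sum_t(\bar u_t-\bar u_{t^-})^2\le64k^3\epsilon^2(1+\mathbb E_+\mathrm{Mov})=\frac{1+\mathbb E_+\mathrm{Mov}}{4n^{2/3}}.$$

If $\mathbb E_+\mathrm{Mov}>\epsilon n$, then $\mathbb EY\ge\epsilon n/2$. Otherwise the divergence is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$. Then $\mathbb E_+(1-\bar u_t)+\mathbb E_-(1+\bar u_t)\ge1$ for each $t$, and again $\mathbb EY\ge\epsilon n/2$.

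**Conclusion.** The clipped and unclipped games differ with probability at most $2ne^{-8k}$, and $0\le Y\le4n$. Since $n\le2^k$ and $k\ge2$, we have $8n^2e^{-8k}\le\epsilon n/4$. So each stage of the real game has expected regret at least $\epsilon n/4=n^{2/3}/(64k^{3/2})$.

Sum over the stages, using $n\ge T/(2K)$ and $K\ge(1+P)/3$. This gives the claimed bound on average over the signs and walks, and hence for some fixed realization of them. ∎

## Appendix C. Supporting Lemmas

Lemma 6 records the Azuma–Hoeffding and multiplicative Chernoff inequalities in the forms we use. Lemma 7 is needed only for the polynomial-time result.

**Lemma 6.** (a) Let $X_k$ be adapted to a filtration $(\mathcal F_k)$, with $|X_k|\le B_k$ for $\mathcal F_{k-1}$-measurable $B_k$. For fixed $\epsilon>0$, with probability at least $1-\delta$,
$$\sum_k\big(X_k-\mathbb E[X_k\mid\mathcal F_{k-1}]\big)\le\frac\epsilon2\sum_kB_k^2+\frac{\ln(1/\delta)}\epsilon.$$

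(b) Let $X$ be a sum of independent variables in $[0,a]$. With probability at least $1-2\delta$,
$$\tfrac12\mathbb EX-a\ln(1/\delta)\le X\le2\mathbb EX+a\ln(1/\delta).$$

**Lemma 7** (Fokkema et al., 2024, Theorem 1). Let $n$ convex losses from a convex body in $\mathbb R^d$ to $[0,1]$ be fixed in advance. Suppose each played value is observed with additive noise $\varepsilon_t$, where $\mathbb E\varepsilon_t=0$ and $\mathbb E\exp(\varepsilon_t^2)\le2$ conditionally on the past and the current action. Given a membership oracle, there is a polynomial-time algorithm whose static regret is at most $d^{3.5}\sqrt n\,\mathrm{polylog}(n,d,1/\delta)$ with probability at least $1-\delta$.
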